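\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Symmetric Gaussian Sensor Networks with Adversarial Nodes:
The Coordinated Saddle Point without Maximal Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several transmitters, with equal powers and equally noisy observations of a
Gaussian source, share a Gaussian multiple access channel with jamming
sensors. Akyol, Rose and Ba\c{s}ar showed that if each side has its own secret
common randomness, then uncoded transmission with random signs and coherent
Gaussian jamming form a saddle point for the mean squared error. Their proof
invokes Gastpar's converse, which rests on maximal correlation and its
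tensorization. We give a short, self-contained proof that needs neither. The
point-to-point Gaussian distortion bound is applied twice: to the receiver,
and to an observer who also knows the source. A weighted sum of the two bounds
is a linear inequality whose solution is the value of the game. The proof
covers all randomized Borel codes at every block length, and we correct some
misprints in the original statement. We also show by an example that the
companion claim for uncoordinated transmitters fails as stated.
\end{abstract}

\begin{IEEEkeywords}
Sensor networks, jamming, saddle point, uncoded transmission, converse proofs
\end{IEEEkeywords}

\section{Introduction}

Uncoded transmission is optimal for a Gaussian source on a Gaussian channel of
the same bandwidth \cite{goblick}. Jamming games built on this fact were solved
in \cite{basar,basarwu}. Gastpar \cite{gastpar} proved that uncoded
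transmission remains optimal in a symmetric Gaussian sensor network; see
\cite{tian} for a generalization. Akyol, Rose and Ba\c{s}ar \cite{arb} added
adversarial sensors to this network. Their main theorem
\cite[Theorem~1]{arb} gives a saddle point when the sensors can
\emph{coordinate}, that is, share secret randomness within each side.

The hard half of that theorem says that no block code beats uncoded
transmission against Gaussian jamming. Both \cite{arb} and its extended
version \cite{arbl} take this half from \cite{gastpar}. There, a remote
rate-distortion function is compared with the mutual information across the
channel. The latter depends on how strongly nonlinear encoders can correlate
their outputs. Bounding this correlation takes two further theorems: the value
of the maximal correlation of a Gaussian pair \cite{gebelein}, and
Witsenhausen's extension to sequences \cite{wits}.

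In this paper, we prove the theorem without such a bound. The transmitters can
increase their coherence only by spending less power on the part of their
signals that remains random given the source. But a good estimate of the
source must carry information about the observation noise, and this forces
them to spend power on exactly that part. Both the total received power and
the power in this part are bounded below by the point-to-point bound, which we
prove in the Appendix in a few lines. Everything else is orthogonality and the
Cauchy--Schwarz inequality.

The ingredients have precedents. Conditioning on the hidden source is Oohama's
method for the CEO problem \cite{oohama}. Handling the conditioned problem by a
linear estimate, in place of the entropy power inequality, follows Wang, Chen
and Wu \cite{wcw}. Variables that make the inputs of a multiple access channel
conditionally independent are used in \cite{blw,lw,ggy}. The random-sign
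argument for the easy half is that of \cite{basarwu,arb}. Our contribution is
the observation that inequalities (\ref{power}), (\ref{first}) and
(\ref{second}) below combine to give the exact converse. We know of no earlier
proof of it along these lines.

Section~II defines the game and Section~III proves the theorem. Section~IV
gives a counterexample to \cite[Theorem~2]{arb}, which concerns transmitters
that cannot coordinate.

\section{Problem Definition}

Boldface letters are random vectors in $\mathbb R^N$, where $N$ is the block
length, and $X(i)$ is the $i$th coordinate of $\bs X$. We write
\[
\|\bs X\|^2=\frac1N\sum_{i=1}^N\E\{X(i)^2\},
\]
and orthogonality refers to this norm. A vector is \emph{white with variance
$a$} if its law is $\mathcal N(0,aI_N)$.

The source $\bs S$ and the channel noise $\bs Z$ are white with variances
$\sigma_S^2>0$ and $\sigma_Z^2>0$. Sensor $j$ sees $\bs U_j=\bs S+\bs W_j$,
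with $\bs W_j$ white. The index $m$ always runs over the transmitters
$1,\dots,M$, and $k$ over the adversaries $M+1,\dots,M+K$. Every $\bs W_m$ has
the same variance $\sigma_W^2$. The variances of the $\bs W_k$ play no role.

Player~1 consists of the transmitters and the receiver, who share a random
element $\Gamma$. Player~2 consists of the adversaries, who share a random
element $\Theta$. Each player chooses the law of its random element, which may
include any private randomness. The objects
$\bs S,\bs W_1,\dots,\bs W_{M+K},\bs Z,\Gamma,\Theta$ are independent. The
players' strategies $\pi_1,\pi_2$ specify Borel maps
\[
\bs X_m=g_m(\bs U_m,\Gamma),\quad \bs X_k=g_k(\bs U_k,\Theta),\quad
\hat{\bs S}=h(\bs Y,\Gamma),
\]
where the channel output is
\[
\bs Y=\sum_m\bs X_m+\sum_k\bs X_k+\bs Z
\]
and the inputs obey
\begin{equation}\label{constraint}
\|\bs X_m\|^2\le P_T,\qquad \|\bs X_k\|^2\le P_A .
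\end{equation}
Player~1 minimizes, and Player~2 maximizes, the cost
$J(\pi_1,\pi_2)=\|\bs S-\hat{\bs S}\|^2$. A pair $(\pi_1^*,\pi_2^*)$ is a
saddle point if, for all $\pi_1$ and $\pi_2$,
\begin{equation}\label{saddle}
J(\pi_1^*,\pi_2)\le J(\pi_1^*,\pi_2^*)\le J(\pi_1,\pi_2^*).
\end{equation}
In the \emph{limiting game} of \cite{arb}, a strategy is a sequence of such
strategies, one for each $N$. The powers in (\ref{constraint}) and the cost
are then replaced by their limits as $N\to\infty$.

\section{Problem Setting I}

This is the setting just defined, in which both sides can coordinate. Put
\begin{gather*}
\alpha=\sqrt{\frac{P_T}{\sigma_S^2+\sigma_W^2}},\qquad
\nu=K^2P_A+\sigma_Z^2,\\
b=\frac{M\alpha\sigma_S^2}{M^2\alpha^2\sigma_S^2+M\alpha^2\sigma_W^2+\nu}.
\end{gather*}

\begin{theorem}[Akyol, Rose and Ba\c{s}ar]\label{main}
Let $\pi_1^*$ use shared i.i.d.\ uniform signs $\gamma(i)\in\{-1,1\}$ and set
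\[
X_m(i)=\gamma(i)\,\alpha\,U_m(i),\qquad \hat S(i)=b\,\gamma(i)\,Y(i).
\]
Let $\pi_2^*$ use shared i.i.d.\ variables $\theta(i)\sim\mathcal N(0,P_A)$
and set $X_k(i)=\theta(i)$ for every $k$. Then $(\pi_1^*,\pi_2^*)$ is a saddle
point for every $N$, and also in the limiting game. At this point the receiver
is the Bayesian estimator $\E\{\bs S\mid\bs Y,\bs\gamma\}$, and the cost is
\begin{equation}\label{value}
J^*=\sigma_S^2\,
\frac{M\alpha^2\sigma_W^2+\nu}{M^2\alpha^2\sigma_S^2+M\alpha^2\sigma_W^2+\nu}.
\end{equation}
\end{theorem}

The one tool we need is Lemma~\ref{p2p} in the Appendix. It says that when a
white vector of variance $a$ is estimated across a channel with white noise of
variance $\nu$, the mean squared error times the output power is at least
$a\nu$. Side information independent of the vector and the noise does not
help.

\begin{proof}
\emph{RHS of (\ref{saddle}):} Let Player~2 use $\pi_2^*$, and take any $\pi_1$
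with finite cost $J$. We show that $J\ge J^*$. Here
$\bs Y=\sum_m\bs X_m+\bs Z'$, where $\bs Z'=\bs Z+K\bs\theta$ is white with
variance $\nu$ and independent of $(\bs S,\bs W_1,\dots,\bs W_M,\Gamma)$.

\emph{Step 1: the available power.} Define
\[
\bar{\bs X}_m=\E\{\bs X_m\mid\bs S,\Gamma\},\qquad
\tilde{\bs Y}=\bs Y-\sum_m\bar{\bs X}_m .
\]
Given $(\bs S,\Gamma)$, the $M$ vectors $\bs X_m-\bar{\bs X}_m$ and the vector
$\bs Z'$ are independent with mean zero. Their sum is $\tilde{\bs Y}$, so
\begin{align*}
\|\tilde{\bs Y}\|^2
 &=\sum_m\big(\|\bs X_m\|^2-\|\bar{\bs X}_m\|^2\big)+\nu,\\
\|\bs Y\|^2-\|\tilde{\bs Y}\|^2
 &=\Big\|\sum_m\bar{\bs X}_m\Big\|^2\le M\sum_m\|\bar{\bs X}_m\|^2 .
\end{align*}
Adding $M$ times the first line to the second gives
\begin{equation}\label{power}
\|\bs Y\|^2+(M-1)\|\tilde{\bs Y}\|^2\le M(MP_T+\nu).
\end{equation}

\emph{Step 2: the receiver.} Let
\[
\bs T=\frac{\beta}{M}\sum_m\bs U_m,\qquad
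\beta=\frac{M\sigma_S^2}{M\sigma_S^2+\sigma_W^2}.
\]
The vectors $\bs T$ and $\bs S-\bs T$ are white, with variances
$\beta\sigma_S^2$ and $d=\beta\sigma_W^2/M$. The vector $\bs S-\bs T$ is
jointly Gaussian with the $\bs U_m$ and uncorrelated with each of them. It is
therefore independent of $(\bs U_1,\dots,\bs U_M,\Gamma,\bs Z')$, and hence
orthogonal to $\bs T-\hat{\bs S}$. This gives the familiar decomposition
\cite{wolfziv}
\[
J=d+e,\qquad e=\|\bs T-\hat{\bs S}\|^2 .
\]
Apply Lemma~\ref{p2p} to the estimate $\hat{\bs S}$ of $\bs T$, with channel
output $\bs Y$ and side information $\Gamma$:
\begin{equation}\label{first}
e\,\|\bs Y\|^2\ge\beta\nu\,\sigma_S^2 .
\end{equation}

\emph{Step 3: an observer who also knows the source.} This observer has two
estimates of $\bs T$, namely $\bs S$ and $\hat{\bs S}$. Their errors are
orthogonal, with squared norms $d$ and $e$. Thus the weighted average
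$\hat{\bs T}=(e\bs S+d\hat{\bs S})/J$ satisfies
\[
\|\bs T-\hat{\bs T}\|^2=\frac{e^2d+d^2e}{J^2}=\frac{de}{J}.
\]
Now $\bs T-\beta\bs S=\frac\beta M\sum_m\bs W_m$ is white with variance
$\beta d$, and is independent of $(\bs S,\Gamma)$. Its estimate
$\hat{\bs T}-\beta\bs S$ is a function of $(\tilde{\bs Y},\bs S,\Gamma)$,
since this triple determines $\bs Y$. Lemma~\ref{p2p}, with channel output
$\tilde{\bs Y}$ and side information $(\bs S,\Gamma)$, gives
$(de/J)\|\tilde{\bs Y}\|^2\ge\beta d\nu$. That is,
\begin{equation}\label{second}
e\,\|\tilde{\bs Y}\|^2\ge\beta\nu\,J .
\end{equation}
(If $\sigma_W^2=0$, then $e=J$ and $\beta=1$, and (\ref{second}) follows
directly from $\|\tilde{\bs Y}\|^2\ge\nu$.)

Multiply (\ref{power}) by $e=J-d$ and insert (\ref{first}) and
(\ref{second}):
\[
(J-d)\,M(MP_T+\nu)\ge\beta\nu\big(\sigma_S^2+(M-1)J\big).
\]
This is linear in $J$. Multiplying by $\sigma_S^2/\beta$ and collecting terms,
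we get
\begin{multline*}
J\big[MP_T(M\sigma_S^2+\sigma_W^2)+\nu(\sigma_S^2+\sigma_W^2)\big]\\
\ge\sigma_S^2\big[MP_T\sigma_W^2+\nu(\sigma_S^2+\sigma_W^2)\big].
\end{multline*}
Since $P_T=\alpha^2(\sigma_S^2+\sigma_W^2)$, this says that $J\ge J^*$.

\emph{LHS of (\ref{saddle}):} Let Player~1 use $\pi_1^*$, take any $\pi_2$,
and put $\bs A=\sum_k\bs X_k$. The error $S(i)-\hat S(i)$ equals
\[
\Big[S(i)-b\alpha\sum_mU_m(i)\Big]-b\,\gamma(i)\big[A(i)+Z(i)\big].
\]
The sign $\gamma(i)$ has mean zero and is independent of the pair of
brackets, and $\bs Z$ is independent of $\bs A$. Hence
\begin{equation}\label{jam}
J=(1-bM\alpha)^2\sigma_S^2
  +b^2\big(M\alpha^2\sigma_W^2+\sigma_Z^2+\|\bs A\|^2\big).
\end{equation}
The triangle inequality gives $\|\bs A\|^2\le K^2P_A$, with equality under
$\pi_2^*$. In that case (\ref{jam}) equals $\sigma_S^2(1-bM\alpha)=J^*$. This
proves (\ref{saddle}) and (\ref{value}). In particular, no other receiver has
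smaller error at $(\pi_1^*,\pi_2^*)$, so the given one is the conditional
mean.

Finally, consider the limiting game. For any $\varepsilon>0$ and all large
$N$, the constraints (\ref{constraint}) hold with $P_T+\varepsilon$ and
$P_A+\varepsilon$. The lower bound (\ref{value}) is continuous in $P_T$, and
(\ref{jam}) is continuous in $\|\bs A\|^2$. Letting $N\to\infty$ and then
$\varepsilon\to0$ gives
\[
\limsup_{N} J(\pi_1^*,\pi_2)\le J^*\le\liminf_{N} J(\pi_1,\pi_2^*).\qedhere
\]
\end{proof}

\begin{remark}
Our statement corrects three misprints in \cite{arb}; compare
\cite[Eqs.~(7), (11), (12)]{arbl}. First, \cite[Eqs.~(7), (8)]{arb} attach $M$
to $\alpha^2\sigma_S^2$ and $M^2$ to $\alpha^2\sigma_W^2$, whereas the
variance of $\sum_mU_m(i)$ is $M^2\sigma_S^2+M\sigma_W^2$. Second, the
receiver printed there lacks the factor $\gamma(i)$, without which its output
is uncorrelated with the source. Third, the leftmost term of
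\cite[Eq.~(5)]{arb} must use the optimal receiver, since an arbitrary receiver
can have arbitrarily large cost.
\end{remark}

\begin{remark}
The proof uses the transmitters' power constraints only through
$\sum_m\|\bs X_m\|^2\le MP_T$. Also, (\ref{jam}) holds even if the adversaries
know $\bs S$ and every $\bs W_j$. Unequal adversarial powers $P_k$, as in
\cite[Remark~1]{arb}, are covered by letting adversary $k$ send $\sqrt{P_k}$
times a shared white vector of variance $1$. Then $K^2P_A$ becomes
$(\sum_k\sqrt{P_k})^2$ throughout.
\end{remark}

\section{Problem Setting II}

In the second setting of \cite{arb}, Player~1 commits to deterministic maps
and Player~2 responds. It is asserted in \cite[Theorem~2]{arb} that the
solution is full-power uncoded transmission by all sensors, with opposite signs
for the two sides. This does not hold for all parameters, even with identical
sensors and $K<M$.

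\begin{proposition}
Let $M=2$, $K=1$, $\sigma_S^2=1$ and $P_T=P_A=25/24$, and let all observation
and channel noises have variance $1/24$. Then the adversary can force a cost
strictly above the one asserted in \cite[Theorem~2]{arb}, whatever Player~1
does. Moreover, the asserted jamming map is not a best response to the
asserted strategy of Player~1, even among deterministic maps.
\end{proposition}

\begin{proof}
The asserted inputs are $\bs X_1=\bs U_1$, $\bs X_2=\bs U_2$ and
$\bs X_3=-\bs U_3$, so that
\[
\bs Y=\bs S+\bs W_1+\bs W_2-\bs W_3+\bs Z .
\]
The formulas printed in \cite{arb} give the receiver $\frac45\bs Y$ and the
cost $\frac15$. Direct calculation gives the Bayesian receiver $\frac67\bs Y$
and the cost $\frac17$. But a single adversary needs no coordination to play
$\pi_2^*$. By Theorem~\ref{main}, this forces a cost of at least
$J^*=\frac7{31}$, which exceeds both values. Further, against either receiver
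the deterministic choice $\bs X_3=+\bs U_3$ gives a cost of at least
$(3\cdot\frac45-1)^2>1$.
\end{proof}

\section{Discussion and Conclusion}

For symmetric transmitters, and with coordination on both sides, the
saddle-point theorem follows from two uses of the point-to-point bound. That
bound is essentially the case $M=1$, $\sigma_W^2=0$ of the converse, so every
proof has to contain it. No further theorem is needed to pass to $M$ noisy
sensors.

The saving comes from the choice of quantity to estimate. The earlier argument
bounds the output variance alone, and the sharp bound on it is a statement
about maximal correlation. The combination
$\|\bs Y\|^2+(M-1)\|\tilde{\bs Y}\|^2$ has a sharp bound that is just
Cauchy--Schwarz, and it determines the distortion equally well. Also, all our
norms average over time and over $\Gamma$. There is thus no single-letter
reduction, and no need to optimize the power over time or over realizations of
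the shared randomness.

We have not addressed the uniqueness of the saddle point, which is a separate
corollary in \cite{arb}, nor determined the value of the game in Setting~II.

\appendix[The Point-to-Point Bound]

The following is the classical distortion bound for a Gaussian source on a
Gaussian channel \cite{goblick}, with side information. The proof condenses
the usual argument into one use of $\log x\le x-1$.

\begin{lemma}\label{p2p}
Let $\bs G$ be white with variance $a>0$ and independent of a random element
$Q$. Let $\bs R=\bs V+\bs Z'$, where $\|\bs V\|<\infty$ and $\bs Z'$ is white
with variance $\nu>0$ and independent of $(\bs G,Q,\bs V)$. Then every
measurable estimate $\hat{\bs G}=f(\bs R,Q)$ satisfies
\[
\|\bs G-\hat{\bs G}\|^2\,\|\bs R\|^2\ge a\nu .
\]
\end{lemma}

\begin{proof}
We may assume that the error is finite. Put $p=\|\bs R\|^2\ge\nu$ and
$t=a\nu/p$. Let $\phi_c$ be the density of $\mathcal N(0,cI_N)$, and define
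\[
L=\frac{\phi_t(\bs G-\hat{\bs G})\,\phi_p(\bs R)}
       {\phi_a(\bs G)\,\phi_\nu(\bs Z')}.
\]
Average first over $\bs Z'$, using $r=\bs V+z$ as the variable of integration.
This removes $\bs V$. Then average over $\bs G$, which is independent of $Q$.
By Tonelli's theorem,
\[
\E\{L\}=\E\iint\phi_t\big(x-f(r,Q)\big)\,\phi_p(r)\,dx\,dr=1 .
\]
Hence $\E\{\log L\}\le\E\{L\}-1=0$. The normalizing constants in $L$ cancel
because $tp=a\nu$, so
\[
0\ge\frac2N\E\{\log L\}
=\frac{\|\bs G\|^2}{a}+\frac{\|\bs Z'\|^2}{\nu}-\frac{\|\bs R\|^2}{p}
 -\frac{\|\bs G-\hat{\bs G}\|^2}{t}.
\]
The first three ratios on the right equal $1$. Therefore
$\|\bs G-\hat{\bs G}\|^2\ge t$.
\end{proof}

\end{document}
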